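# Sharp Limits on Inverse Scaling in Gradient-Trained Linear Multitask Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear multitask model of Ildiz, Zhao and Oymak (2024), widening the optimal representation hurts no task when tasks have infinitely many samples. We determine how much of this guarantee survives when the representation is trained for a finite time. We assume isotropic inputs, optimal heads, and population gradient flow from a uniformly random orthonormal initialization. Each task family is measured by its normalized excess risk, averaged over the initialization.

A family can then be learned and forgotten repeatedly, although the task mixture never changes. In the worst case, the rises in its risk add up to $\frac14\log R+O(1)$ during training at width $R$. They add up to $\log R+O(1)$ when training time and width (up to $R$) grow together. In both cases we also find the largest number of rises of any given size, up to an additive constant. If training time is proportional to the $\gamma$-th power of the width, the worst case is finite and equals $(1+o(1))\log\gamma$ as $\gamma\to\infty$. The upper bounds do not depend on the input dimension, the number of tasks, or their covariances. From a pretrained initialization, by contrast, the total rise at width $R$ can approach $R$.

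## 1 INTRODUCTION

The average loss of a language model improves predictably with scale, but individual tasks need not follow it. Some become worse in larger models (McKenzie et al., 2023), and some of these later recover (Wei et al., 2023). Performance can also decline within one pretraining run (Michaelov & Bergen, 2023). The two effects are hard to separate, because larger models are commonly trained for longer (Hoffmann et al., 2022).

Ildiz et al. (2024) explain inverse scaling through competition for a shared linear representation. They study the representation that minimizes the average risk. With infinitely many samples per task, every individual risk is non-increasing in the width. With few-shot tasks, an individual risk can rise. Their theorems concern the optimum, whereas a sequence of trained models reaches it only in the limit. This leads us to ask:

> **Q:** How far does the monotonicity of individual population risks extend to trained representations? Where it fails, how much inverse scaling can task competition produce?

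We answer this for isotropic inputs and population gradient flow from a random orthonormal initialization. Normalize each family's excess risk to $[0,1]$ and average it over the initialization. The worst case over all multitask problems is as follows.

| What grows | Sum of all rises in risk | Number of rises of size at least $\Delta$ |
|---|---|---|
| Width only | $0$ | $0$ |
| Time only, at width $R$ | $\frac14\log R+O(1)$ | $\dfrac{\log R}{4\operatorname{artanh}\Delta}+O_\Delta(1)$ |
| Both, with width at most $R$ | $\log R+O(1)$ | $\dfrac{\log R}{-\log(1-\Delta)}+O_\Delta(1)$ |
| Both, with time $\propto$ width$^\gamma$ and $\gamma\to\infty$ | $(1+o(1))\log\gamma$ | at most $(1+o(1))\Delta^{-1}\log\gamma$ |

In this setting we make three contributions.

(i) **Universal limits.** We prove the upper bounds in every finite dimension, for arbitrary task covariances. For a family whose covariance commutes with the average covariance, they also bound the expected rises of a single run.

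(ii) **Matching examples.** Two families with orthogonal supports attain the three nonzero totals and the two $\log R$ counts. Thus inverse scaling in model size can occur without few-shot learning. At width $R$, a family can also be made to follow any list of $c_\varepsilon\log R$ risk values with expected error $\varepsilon$, within training time $R$.

(iii) **The role of initialization.** After pretraining on one other mixture, a family can be learned and forgotten $R$ times. Random initialization therefore reduces the worst case exponentially.

### 1.1 Related Works

**Multitask representation learning:** Sun et al. (2021) derive optimal overparameterized representations, and Ildiz et al. (2024) analyze the individual risks under them. Theorem 3.5 of the latter designs non-increasing population curves, and our Theorem 4.4 is a non-monotone counterpart for training. The closest dynamical study is Huang et al. (2026). They consider the same flow for orthogonal tasks, analyze the stability of learned features, and explain how a rare task is forgotten between its appearances. In our setting every family is present at all times.

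**Non-monotone learning curves:** Chen et al. (2021) design multiple descents as a function of dimension. Heckel & Yilmaz (2021) and Olmin & Lindsten (2024) study epoch-wise double descent with finite training data. Saxe et al. (2019) and Yang et al. (2025) show that individual predictions of linear networks can be non-monotone during training, through mechanisms that need no bottleneck. We know of no earlier sharp bound, in terms of the width, on how much an individual task can regress.

**Subspace flows:** Our dynamics is the flow of Oja (1989). Its explicit solution and sorting behavior are classical (Deift et al., 1983; Brockett, 1991; Yan et al., 1994). Sorting alone gives the bound $R$ of Proposition 4.5. The diagonal entries of our random projections are the learnabilities of Simon et al. (2023), whose conservation law and sigmoid approximation suggested our constants. Our proofs do not use that approximation. They use integration by parts along rotations, a standard device in random matrix theory.

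## 2 PROBLEM SETUP

**Notation:** We write $[d]=\{1,\dots,d\}$ and $x_+=\max(x,0)$. Logarithms are natural. The letter $C$ denotes absolute constants, and $C_\Delta$ denotes constants that depend only on $\Delta$.

We use the population model of Ildiz et al. (2024) with input covariance $I_d$. A task belongs to family $k\in[K]$ with probability $\pi_k$. Its regression vector then has mean zero and covariance $\Sigma_k\ne0$, and its noise variance is $\sigma_k^2$. Let $P$ be the orthogonal projection onto the range of the representation $W\in\mathbb R^{d\times r}$. With optimal heads, family $k$ has risk $\sigma_k^2+\operatorname{tr}(\Sigma_k(I-P))$. Its normalized excess risk is

$$\mathcal L_k=\frac{\operatorname{tr}(\Sigma_k(I-P))}{\operatorname{tr}\Sigma_k}\in[0,1].$$

Put $\Sigma=\sum_k\pi_k\Sigma_k$. Gradient flow on the average risk preserves $W^\top W=I$. After rescaling time by a constant, it reads

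$$\dot W=\tfrac12(I-P)\Sigma W. \tag{1}$$

Let $G$ be a $d\times d$ standard Gaussian matrix, and let $G_r$ consist of its first $r$ columns. The model of width $r$ starts from the orthonormalization of $G_r$. We write $P(r,t)$ and $\mathcal L_k(r,t)$ for its projection and risks at time $t$. By rotation invariance we may take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

**Observation 2.1** *The matrix $P(r,t)$ projects onto the range of $e^{t\Sigma/2}G_r$, and*

$$\dot P_{jj}=\sum_l(\lambda_j-\lambda_l)P_{jl}^2. \tag{2}$$

*For fixed $t$, every $\mathcal L_k(r,t)$ is non-increasing in $r$.*

This standard fact is verified in Appendix A.

**Definition 2.2** *A* schedule *is a finite sequence of checkpoints $(r_m,t_m)\in[d]\times[0,\infty)$ that is non-decreasing in both coordinates. It has* fixed width *if all $r_m$ are equal. For $\gamma\ge0$, it is a* $\gamma$-schedule *if $t_m=\tau r_m^\gamma$ for some $\tau>0$.*

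*The* total rise *of a sequence $\ell$ is $V(\ell)=\sum_m(\ell_m-\ell_{m-1})_+$. For $\Delta\in(0,1)$, let $N_\Delta(\ell)$ be the largest number of index pairs $m_1<m_1'\le m_2<m_2'\le\cdots$ with $\ell_{m_q'}-\ell_{m_q}\ge\Delta$.*

Along a schedule, $\mathcal L_k$ denotes the random sequence of risks, and $\bar{\mathcal L}_k=\mathbb E\mathcal L_k$ is the mean curve. The mean curve is unchanged if different widths use independent initializations. The task-averaged risk never rises along a schedule, so any rise for one family is offset by gains for others.

## 3 LIMITS OF INVERSE SCALING

**Theorem 3.1** *The following hold for every problem of Section 2, every family $k$, and every $\Delta\in(0,1)$.*

*(a) Along any schedule with widths at most $R$,*
$$V(\bar{\mathcal L}_k)\le\log R+C,\qquad N_\Delta(\bar{\mathcal L}_k)\le\frac{\log R}{-\log(1-\Delta)}+C_\Delta.$$

*(b) Along any schedule of fixed width $R$,*
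$$V(\bar{\mathcal L}_k)\le\tfrac14\log R+C,\qquad N_\Delta(\bar{\mathcal L}_k)\le\frac{\log R}{4\operatorname{artanh}\Delta}+C_\Delta.$$

*(c) Along any $\gamma$-schedule, with $\bar\gamma=\max(\gamma,3)$,*
$$V(\bar{\mathcal L}_k)\le\log\bar\gamma+\log\log\bar\gamma+C.$$

*If $\Sigma_k$ commutes with $\Sigma$, the same bounds hold for $\mathbb EV(\mathcal L_k)$ and $\mathbb EN_\Delta(\mathcal L_k)$.*

The theorem and the two lemmas behind it are proved in Appendix A. Throughout this section and that appendix, $\lambda_1\ge\dots\ge\lambda_d$.

### 3.1 A Fair-Share Inequality

Fix a direction $i$, and write

$$z_j=1-P_{jj},\qquad z=z_i,\qquad p=P_{ii},\qquad X=\sum_{j\le i}z_j,\qquad Y=\sum_{j\ge i}P_{jj}.$$

Here $z_j$ is the risk of direction $j$. The quantity $X$ is the capacity that directions $1,\dots,i$ still lack, and $Y$ is the capacity held by directions $i,\dots,d$. By (2), capacity moves from weaker to stronger directions at rates proportional to $P_{jl}^2$. The next lemma says that direction $i$ receives at most about the fraction $z/X$ of what flows into the first $i$ directions.

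**Lemma 3.2** *Let $P$ project onto the range of a random matrix that almost surely has full column rank. Suppose that its rows $j\le i$ are $\sqrt{w_j}\,g_j$, with deterministic weights $w_j\ge w_i>0$. Suppose also that these $g_j$ are independent standard Gaussian vectors, independent of the remaining rows. Then, for every $l>i$ and $H\ge1$,*

$$\mathbb E\Big[\min\big(\tfrac1z,H\big)P_{il}^2\Big]\le\mathbb E\Bigg[\frac{\sum_{j<i}P_{jl}^2}{1+X}+CH\,\frac{\sum_{j\le i}P_{jl}^2}{(1+X)^{3/2}}\Bigg].$$

Informally, lowering the risk of direction $i$ by some factor requires lowering $X$ by the same factor. Since $X$ never increases and can drop by at most $R$, this can happen only $O(\log R)$ times. At fixed width, a dual inequality charges each loss to $Y$. The two charges draw on one budget, and the constant $\frac14$ comes from $\frac1z+\frac1p\ge4$.

### 3.2 A Speed Limit for Forgetting

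Part (c) also uses a bound on the loss per unit of $\log t$.

**Lemma 3.3** *For all $r,t,i$, the projection $P=P(r,t)$ satisfies*

$$t\,\mathbb E\sum_{l<i}(\lambda_l-\lambda_i)P_{il}^2\le C\log\Big(2+\frac{i}{1+|r-i|}\Big).$$

Direction $i$ is most exposed to competition when the width is close to $i$. A $\gamma$-schedule passes through this window in little logarithmic time, which removes the dependence on $R$.

## 4 ATTAINING THE LIMITS

### 4.1 Staged Competition

At time $t$, the flow separates eigenvalues that differ by much more than $1/t$. Directions with much closer eigenvalues share the available capacity almost evenly. We use this to remove the competitors of a target direction in a prescribed order.

**Definition 4.1** *Fix a target $i\in[d]$ and disjoint, possibly empty blocks $B_1,\dots,B_n\subset[d]\setminus\{i\}$, each marked positive or negative. Fix $T\ge2$, gaps $\delta_q>0$ with $\delta_{q+1}\le\delta_q/T^2$, and $\lambda>\delta_1$. Let $\Sigma$ be diagonal, with entries $\lambda\pm\delta_q$ on $B_q$ according to its mark and $\lambda$ elsewhere. The* staged problem *has two equally likely families, $\Sigma_1=2\lambda e_ie_i^\top$ and $\Sigma_2=2\Sigma-\Sigma_1$.*

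*A time $t$ is in* stage $q$ *if $t\delta_q\ge T$ and $t\delta_{q+1}\le1/T$. The first condition is omitted for $q=0$ and the second for $q=n$. Put $s_q=d-\sum_{j\le q}|B_j|$. A checkpoint of width $r$ in stage $q$ has* state *$(a,b)$, where $a$ is $r$ minus the total size of the positive blocks among $B_1,\dots,B_q$, and $b=s_q-a$.*

Thus $a+b$ nearly tied directions compete for $a$ free dimensions.

**Lemma 4.2** *Let $\kappa\in(0,1)$, and suppose $s_j\ge\kappa s_{j-1}$ for all $j$. At a checkpoint in stage $q$ with $a,b\ge\max(2,\kappa s_q)$, there is $Z\sim\mathrm{Beta}(b/2,a/2)$ such that*
$$\mathbb E|\mathcal L_1-Z|\le e(\kappa,T).$$
*The error depends only on $\kappa$ and $T$, and tends to $0$ as $T\to\infty$. Moreover, $\mathbb EZ=b/(a+b)$ and $\operatorname{Var}Z\le1/s_q$.*

Designing a risk curve therefore amounts to choosing a walk of states. A positive block lowers $a$, a negative block lowers $b$, and one more unit of width sends $(a,b)$ to $(a+1,b-1)$.

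### 4.2 Extremal Risk Curves

**Theorem 4.3** *For every $R$ and $\Delta$, each of the four bounds in Theorem 3.1(a) and (b) is attained by $\bar{\mathcal L}_1$ for some staged problem and schedule, up to an additive $C$ for $V$ and $C_\Delta$ for $N_\Delta$. As $\gamma\to\infty$, there are staged problems and $\gamma$-schedules with $V(\bar{\mathcal L}_1)\ge(1-o(1))\log\gamma$.*

In the last example, every rise that we count compares a model with a strictly wider one. The same construction also allows arbitrary shapes, with bounded spectrum and moderate training time.

**Theorem 4.4** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Let $1\le n\le c_\varepsilon\log R$ and $\ell_1,\dots,\ell_n\in[0,1]$. There are a staged problem with $d=2R$ and $\frac12I\preceq\Sigma\preceq\frac32I$, and times $t_1<\dots<t_n\le R$, such that*
$$\mathbb E|\mathcal L_1(R,t_q)-\ell_q|\le\varepsilon\quad\text{for all }q\in[n].$$

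For $\varepsilon<\frac12$, the order $\log R$ is optimal. This follows by applying Theorem 3.1(b) to an alternating list of zeros and ones.

### 4.3 Pretrained Initializations

**Proposition 4.5** *At fixed width $R$ and from any orthonormal initialization, every family whose covariance commutes with $\Sigma$ has $V(\mathcal L_k)\le R$.*

*Conversely, for every $R$ and $\varepsilon\in(0,1)$, there are two diagonal problems with $d=2R$ that have the following property. Pretrain on the first from a random initialization, and then train on the second. With probability at least $1-\varepsilon$, a family of the second has $N_{1-\varepsilon}\ge R$ along a fixed schedule of width $R$.*

Appendix B contains the proofs for this section.

## 5 DISCUSSION

In our setting, the population monotonicity of Ildiz et al. (2024) extends exactly to models trained for equal times. Once training time also grows, it fails by an amount that is logarithmic in the width. Tying training time to a fixed power of the width bounds the failure independently of the width. A polynomial scaling rule therefore permits only a bounded number of large reversals for each task.

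These are worst-case statements. Our extremal spectra are finely tuned, and the target family carries a small share of the total signal. The results do not cover anisotropic inputs, gradient noise, or the weighted representations that are optimal for few-shot heads. For non-commuting families we bound only the mean curve. We do not know whether the term $\log\log\bar\gamma$ is necessary.

# Supplementary Materials

## A Proof of Statements in Sections 2 and 3

Let $U$ have full column rank, and let $P=U(U^\top U)^{-1}U^\top$. If $U'=BU$, differentiation gives

$$P'=(I-P)BP+PB^\top(I-P). \tag{3}$$

Since $P^2=P$, we also have

$$\sum_{m\ne j}P_{jm}^2=P_{jj}z_j. \tag{4}$$

If row $l$ of $U$ is $\sqrt{w_l}\,g_l$, then (3) gives

$$\frac{\partial P_{jj}}{\partial\log w_l}=-P_{jl}^2\quad(j\ne l),\qquad\frac{\partial P_{ll}}{\partial\log w_l}=P_{ll}z_l. \tag{5}$$

**Proof of Observation 2.1.** By (1), the matrix $WW^\top$ solves (3) with $B=\Sigma/2$. So does the projection onto the range of $e^{t\Sigma/2}G_r$, and their initial values agree. Taking diagonal entries gives (2). For fixed $t$, these ranges increase with $r$. ∎

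### A.1 Rotation identities

Let $i,j,l$ be distinct. Suppose rows $i$ and $j$ of $U$ are $u_i=\sqrt{w_i}g_i$ and $u_j=\sqrt{w_j}g_j$, where $g_i,g_j$ are standard Gaussian and independent of each other and of the other rows. Choose $\alpha,\beta>0$ with $\alpha/\beta=w_j/w_i$ and $\max(\alpha,\beta)=1$.

The motion $u_j'=\alpha u_i$, $u_i'=-\beta u_j$ rotates the pair $(g_i,g_j)$. It therefore preserves both the rank and the law of $U$. Write $\partial_j$ for the derivative along it. If $\Psi$ is bounded, smooth along almost every orbit, and has bounded derivative, then

$$\mathbb E\,\partial_j\Psi=0. \tag{6}$$

Put $y_m=P_{ml}$, $c_j=P_{ij}$ and $D=\alpha p+\beta z\le1$. Formula (3) with $B=\alpha e_je_i^\top-\beta e_ie_j^\top$ gives

$$\begin{aligned}
\partial_jy_i&=-Dy_j-(\alpha-\beta)c_jy_i,\\
\partial_jy_j&=(\alpha z_j+\beta P_{jj})y_i-(\alpha-\beta)c_jy_j,\\
\partial_jp&=-2Dc_j,\\
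\partial_jc_j&=\alpha pz_j-\beta zP_{jj}-(\alpha-\beta)c_j^2.
\end{aligned} \tag{7}$$

For $j<i$ it also gives $\partial_jX=-2(\alpha-\beta)\sum_{m>i}P_{jm}P_{mi}$. Since $P$ is a contraction, (4) implies

$$\sum_{j<i}(\partial_jX)^2\le4\sum_{m>i}P_{mi}^2\le4z. \tag{8}$$

### A.2 Proof of Lemma 3.2

Condition on the rows with index above $i$. Let $\rho$ be their rank and $r$ the number of columns. Then

$$X=i-r+\sum_{m>i}P_{mm}\le i-r+\rho.$$

If $i-r+\rho\le1$, the claim holds pointwise once $C\ge2^{3/2}$. Otherwise, for each $j<i$, the rows other than $i$ and $j$ almost surely span $\mathbb R^r$. Hence $z>0$ along the entire orbit of $\partial_j$.

Define

$$\omega=\frac{y_i^2}{z},\qquad\tilde y_j=y_j+\frac{c_jy_i}{z},\qquad S_-=\sum_{j<i}y_j^2,\qquad S=\sum_{j\le i}y_j^2.$$

By (4), we have $\omega\le1$ and $\sum_{j<i}c_j^2\le pz$. Consequently,

$$\Big(\sum_{j<i}\tilde y_j^2\Big)^{1/2}\le\sqrt{S_-}+\sqrt\omega. \tag{9}$$

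For $j<i$ we have $\alpha=1$. Put $\eta=1-\beta\in[0,1)$, so that $D=1-\eta z$. From (7),

$$\partial_j\tilde y_j=\frac{y_i}{z}\Big(z_j-\frac{c_j^2}{z}\Big)-\frac{c_j\tilde y_j}{z},\qquad\partial_jy_i=-D\tilde y_j+c_jy_i\Big(\frac1z-2\eta\Big).$$

It follows that

$$\begin{aligned}
\partial_j(y_i\tilde y_j)&=\omega\Big(z_j-\frac{c_j^2}{z}\Big)-\tilde y_j^2+\eta\big(z\tilde y_j^2-2c_jy_i\tilde y_j\big)\\
&\ge\omega\Big(z_j-\frac{c_j^2}{z}-c_j^2\Big)-\tilde y_j^2,
\end{aligned}$$

where the last step completes the square. Both $y_i\tilde y_j$ and its derivative are bounded. Summing over $j<i$ and using $z+p+pz\le2$ gives

$$\sum_{j<i}\partial_j(y_i\tilde y_j)\ge(X-2)\omega-\big(\sqrt{S_-}+\sqrt\omega\big)^2\ge(X-\sqrt X-3)\,\omega-(1+X^{-1/2})S_-. \tag{10}$$

Fix a smooth function $h\ge0$ that vanishes on $[0,8]$ and equals $1/(x-\sqrt x-3)$ on $[9,\infty)$. Apply (6) to $h(X)y_i\tilde y_j$ and sum over $j<i$. By (8), (9) and Cauchy–Schwarz, the terms that differentiate $h$ have total absolute value at most

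$$|h'(X)|\cdot2\sqrt z\,|y_i|\big(\sqrt{S_-}+\sqrt\omega\big)\le4|h'(X)|S.$$

Since $x-\sqrt x-3>0$ for $x\ge8$, inequality (10) now yields

$$\mathbb E\big[\omega\mathbf 1_{X\ge9}\big]\le\mathbb E\big[(1+X^{-1/2})h(X)S_-+4|h'(X)|S\big].$$

Our choice of $h$ satisfies

$$(1+x^{-1/2})h(x)\le(1+x)^{-1}+C(1+x)^{-3/2},\qquad|h'(x)|\le C(1+x)^{-3/2}.$$

On the event $X<9$, we have $\min(1/z,H)y_i^2\le10^{3/2}H(1+X)^{-3/2}S$. Adding the two contributions proves the lemma. ∎

### A.3 Proof of Lemma 3.3

Put $w_j=e^{t\lambda_j}$ and $v_l=t(\lambda_l-\lambda_i)$. Fix $l<i$. For $j\notin\{i,l\}$, apply (6) to $py_iy_j$. By (7),

$$\mathbb E\big[py_i^2(\alpha z_j+\beta P_{jj})\big]\le\mathbb E\big[py_j^2+4|c_jy_iy_j|\big].$$

We sum this over $j$. Here $\alpha=1$ for $j<i$ and $\beta=1$ for $j>i$. Moreover, $\sum_{j>i}P_{jj}-\sum_{j<i}z_j=r-i+z$. Hence the factors $\alpha z_j+\beta P_{jj}$ sum to at least $|r-i|-2$. By (4) and Cauchy–Schwarz, the right sides sum to at most $5\,\mathbb E\sqrt{pz_l}$. Since $py_i^2\le\sqrt{pz_l}$, we obtain

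$$(1+|r-i|)\,\mathbb E[pP_{il}^2]\le8\,\mathbb E\sqrt{pz_l}. \tag{11}$$

Next, lower $w_l$ to $w_i$, and let $Q$ be the $\{i,l\}$ block of the resulting projection. By (5),

$$p\le Q_{ii},\qquad z_l=\frac{1-Q_{ll}}{1+(e^{v_l}-1)Q_{ll}}\le\frac{e^{-v_l}}{Q_{ll}}.$$

The law of $Q$ is invariant under conjugation by rotations. Its top eigenvector, chosen uniformly in case of a tie, therefore makes a uniform angle $\vartheta$ with $e_l$. We have $Q_{ii}/Q_{ll}\le1/\cos^2\vartheta$, and so

$$\mathbb E\sqrt{pz_l}\le\mathbb E(pz_l)^{1/4}\le e^{-v_l/4}\,\mathbb E|\cos\vartheta|^{-1/2}\le Ce^{-v_l/4}. \tag{12}$$

Let $F(v)=\sum_{l<i:\,v_l>v}P_{il}^2$. By (4), $F(v)\le p\le1$. Thus (11) and (12) give

$$(\mathbb EF(v))^2\le\mathbb E[pF(v)]\le\frac{Ci}{1+|r-i|}e^{-v/4}.$$

The quantity to be bounded is $\int_0^\infty\mathbb EF(v)\,dv$. Integrating the smaller of these two bounds on $\mathbb EF(v)$ proves the claim. ∎

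### A.4 Proof of Theorem 3.1

**Step 1: rates at fixed width.** Fix $i$, and define

$$f^+=\sum_{l>i}(\lambda_i-\lambda_l)P_{il}^2,\qquad f^-=\sum_{l<i}(\lambda_l-\lambda_i)P_{il}^2,$$

$$\Phi^+=\sum_{j<i<l}(\lambda_i-\lambda_l)P_{jl}^2,\qquad\Phi^-=\sum_{j<i<l}(\lambda_j-\lambda_i)P_{jl}^2.$$

All four are non-negative. By (2),

$$\dot z=f^--f^+,\qquad-\dot X=\Phi^++\Phi^-+f^+,\qquad-\dot Y=\Phi^++\Phi^-+f^-. \tag{13}$$

Multiply Lemma 3.2 by $\lambda_i-\lambda_l$ and sum over $l>i$. This gives

$$\mathbb E\big[\min(\tfrac1z,H)f^+\big]\le\mathbb E\Big[\frac{\Phi^+}{1+X}+\frac{CH|\dot X|}{(1+X)^{3/2}}\Big]. \tag{14}$$

The matrix $I-P$ projects onto $e^{-t\Sigma/2}(\operatorname{range}G_r)^\perp$, and $(\operatorname{range}G_r)^\perp$ is a uniformly random subspace. Hence Lemma 3.2 applies to $I-P$ with the coordinates in reverse order. It gives

$$\mathbb E\big[\min(\tfrac1p,H)f^-\big]\le\mathbb E\Big[\frac{\Phi^-}{1+Y}+\frac{CH|\dot Y|}{(1+Y)^{3/2}}\Big]. \tag{15}$$

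For $r=d$, both inequalities are trivial.

**Step 2: widening continuously.** To pass from $(r,t)$ to $(r+1,t)$, append the row $e^{-s/2}e_{r+1}^\top$ to $e^{t\Sigma/2}G_{r+1}$. As $s$ runs from $-\infty$ to $\infty$, the leading $d\times d$ block of the projection moves from $P(r,t)$ to $P(r+1,t)$.

This motion obeys (2) with rates $0$ for the first $d$ coordinates and $-1$ for the last. Thus $f^-=\Phi^-=0$, and the identities for $z$ and $X$ in (13) hold. Lemma 3.2 with $l=d+1$ gives (14).

Join consecutive checkpoints by time moves and widening moves. Integrals below are taken along this path, on which $X$ never increases. Integrating (14) gives

$$\mathbb E\int\min(\tfrac1z,H)f^+\le\mathbb E\log\frac{1+X_{\rm start}}{1+X_{\rm end}}+CH. \tag{16}$$

Since $\dot z=f^--f^+$ and $z\in[0,1]$, we also have

$$\int\min(\tfrac1z,H)f^-\le\int\min(\tfrac1z,H)f^++H. \tag{17}$$

**Step 3: one direction in (a) and (b).** Define $\varphi$ on $[0,1]$ by $\varphi(0)=0$ and

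$$\varphi'(x)=\min\big(\tfrac1x,H\big)\ \text{ in case (a)},\qquad\varphi'(x)=\min\big(\tfrac1{x(1-x)},H\big)\ \text{ in case (b)}.$$

We claim that in both cases

$$\mathbb E\int\varphi'(z)f^-\le\log(1+R)+CH. \tag{18}$$

In case (a), we have $(i-R)_+\le X\le i$. The ratio in (16) is therefore at most $1+R$, and (17) gives the claim.

In case (b), we have $\varphi'(z)\le\min(1/z,H)+\min(1/p,H)$. By (14), (15) and (17), the left side of (18) is at most

$$\mathbb E\int\frac{\Phi^++\Phi^-}{1+\min(X,Y)}+CH.$$

By (13), $\min(X,Y)$ decreases at rate at least $\Phi^++\Phi^-$. It lies in $[0,R]$, so (18) follows.

**Step 4: one direction in (c).** We show that

$$\mathbb E\int f^-\le\log\Gamma+C,\qquad\Gamma=\bar\gamma\log\bar\gamma>3. \tag{19}$$

Adding checkpoints cannot decrease $V$, so we include every width $1,\dots,d$. At width $r<d$, the path runs from time $\tau r^\gamma$ to time $\tau(r+1)^\gamma$ and then widens. Take $H=1$ and $\nu=i/\Gamma$. If $\nu<1$, then (16), (17) and $X\le i$ give (19). Otherwise, we split the path into three stretches.

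The first stretch ends after the time move at the last width $r\le i-\nu$. The final value $X_*$ of $X$ on it satisfies $X_*\ge\nu$. By (16) and (17), it contributes at most

$$\mathbb E\log\frac{1+i}{1+X_*}+C.$$

The second stretch contains the time moves at widths with $|r-i|<\nu$. Each increases $\log t$ by at most $\gamma/r\le2\gamma/i$. By Lemma 3.3 and the inequality $n!\ge(n/e)^n$, they contribute at most

$$\frac{C\gamma}{i}\sum_{m=1}^{\lceil\nu\rceil}\log\frac{3i}{m}\le\frac{C\gamma}{\Gamma}\log(3e\Gamma)\le C.$$

The third stretch contains the time moves at widths $r\ge i+\nu$. The quantity $X^-=\sum_{j<i}z_j$ never increases along the path and is at most $X_*$ on this stretch. During these time moves, $Y=r-i+1+X^-\ge\nu+X^-$ and $\dot Y=\dot X^-$. By (15), they contribute at most

$$\mathbb E\log\frac{1+\nu+X_*}{1+\nu}+C.$$

Since $1+\nu+X_*\le2(1+X_*)$ and $(1+i)/(1+\nu)\le\Gamma$, the three contributions give (19).

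**Step 5: from directions to families.** Changing the signs of rows of $G$ preserves its law, so $\mathbb EP$ is diagonal. Hence

$$\bar{\mathcal L}_k=\sum_i\theta_i\,\mathbb Ez_i,\qquad\theta_i=\frac{(\Sigma_k)_{ii}}{\operatorname{tr}\Sigma_k}\ge0,\qquad\sum_i\theta_i=1.$$

Writing $f_i^-$ for the loss rate of direction $i$, we get $V(\bar{\mathcal L}_k)\le\sum_i\theta_i\,\mathbb E\int f_i^-$. In case (a), the choice $H=1$ makes $\varphi'\equiv1$. In case (b), the choice $H=4$ makes $\varphi'\equiv4$. Thus (18) and (19) prove all three bounds on $V$.

For $N_\Delta$, let $\psi(\delta)$ be the smallest increment of $\varphi$ over a subinterval of $[0,1]$ of length $\delta$.

- In case (a), take $H=1/(1-\Delta)$. The interval $[1-\delta,1]$ is a minimizer, so $\psi'(\delta)=\min(1/(1-\delta),H)$ and $\psi(\Delta)=-\log(1-\Delta)$.
- In case (b), take $H=4/(1-\Delta^2)$. The interval centered at $\frac12$ is a minimizer, so $\psi'(\delta)=\min(4/(1-\delta^2),H)$ and $\psi(\Delta)=4\operatorname{artanh}\Delta$.

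In both cases $\psi$ is convex and increasing, with $\psi(0)=0$. Suppose $\bar{\mathcal L}_k$ rises by at least $\Delta$ between checkpoints $m<m'$. Jensen's inequality gives

$$\psi(\Delta)\le\sum_i\theta_i\,\mathbb E\,\psi\big((z_i(m')-z_i(m))_+\big)\le\sum_i\theta_i\,\mathbb E\int_m^{m'}\varphi'(z_i)f_i^-.$$

Summing over the rises and using (18), we obtain $N_\Delta(\bar{\mathcal L}_k)\,\psi(\Delta)\le\log(1+R)+CH$.

Finally, suppose $\Sigma_k$ commutes with $\Sigma$, and choose a basis that diagonalizes both. Then $\mathcal L_k=\sum_i\theta_iz_i$ for every $G$. The inequalities relating $V$ and $N_\Delta$ to the integrals then hold for each $G$, and we take expectations last. ∎

## B Proof of Statements in Section 4

### B.1 Proof of Lemma 4.2

Normalize the row weights as $w_j=e^{t(\lambda_j-\lambda)}$. Let $\mathcal P$ and $\mathcal N$ be the unions of the positive and of the negative blocks among $B_1,\dots,B_q$. Let $\mathcal M$ consist of the remaining $s=s_q$ coordinates. For $j\le q$ we have $|B_j|\le\kappa^{-(q-j+1)}s$ and $t\delta_j\ge T^{2(q-j)+1}$. Therefore

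$$\sum_{j\in\mathcal P}w_j^{-1}\le\mu s,\qquad\sum_{j\in\mathcal N}w_j\le\mu s,\qquad\text{where }\mu=\sum_{m\ge0}\kappa^{-(m+1)}e^{-T^{2m+1}}.$$

For fixed $\kappa$, we have $\mu\to0$ as $T\to\infty$. We change the weights in three steps and track $p=1-\mathcal L_1$.

First, set the weights on $\mathcal M$ to $1$. Each changes by a factor between $e^{-1/T}$ and $e^{1/T}$. By the Sherman–Morrison formula,

$$\frac p{1-p}=g_i^\top\Big(\sum_{j\ne i}w_jg_jg_j^\top\Big)^{-1}g_i.$$

The logarithm of this ratio changes by at most $1/T$, so $p$ changes by at most $1/(4T)$.

Second, multiply the weights on $\mathcal P$ by a common factor tending to infinity. The limiting projection is the identity on $\mathcal P$. On the other coordinates, it comes from their rows restricted to the orthogonal complement of $\{g_j:j\in\mathcal P\}$. This is the same Gaussian model with width $a$.

By (5), all diagonal entries outside $\mathcal P$ decrease in this step. Their total decrease is the value of $\sum_{j\in\mathcal P}z_j$ at the start of the step. To bound it, fix $j\in\mathcal P$, and let $v$ be the component of $g_j$ orthogonal to the other rows in $\mathcal P$. Then $\|v\|^2\sim\chi^2_{a+1}$. The vector $Uv/(\sqrt{w_j}\|v\|^2)$ lies in the range and agrees with $e_j$ on $\mathcal P$. Since $z_j$ is the squared distance from $e_j$ to the range,

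$$\mathbb Ez_j\le\mathbb E\sum_{l\notin\mathcal P}\frac{w_l(g_l^\top v)^2}{w_j\|v\|^4}\le\frac{(1+\mu)s}{w_j(a-1)}.$$

The coordinates of $\mathcal M$ are exchangeable. Hence the expected decrease of $p$ is at most $\mu(1+\mu)s/(a-1)\le2\mu(1+\mu)/\kappa$.

Third, in the model of width $a$, send the weights on $\mathcal N$ to zero. The diagonal entries on $\mathcal M$ increase, and their total increase is the value of $\sum_{j\in\mathcal N}P_{jj}$ at the start of this step. For $j\in\mathcal N$, the formula for the mean of an inverse Wishart matrix gives

$$\mathbb EP_{jj}\le w_j\,\mathbb E\operatorname{tr}\Big(\sum_{m\in\mathcal M}g_mg_m^\top\Big)^{-1}=\frac{w_ja}{b-1}.$$

So the expected increase of $p$ is at most $\mu a/(b-1)\le2\mu/\kappa$.

What remains is the projection onto a uniformly random $a$-dimensional subspace of $\mathbb R^s$. One minus its $i$-th diagonal entry is a $\mathrm{Beta}(b/2,a/2)$ variable. Its mean is $b/s$, and its variance is $2ab/(s^2(s+2))\le1/s$. Adding the three errors proves the lemma. ∎

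### B.2 Proof of Theorem 4.3

Consider a finite walk of states with $a,b\ge2$, made of the three moves of Section 4.1. Its initial state determines $d=a+b$ and the initial width $a$. Realize it with $\lambda=1$, $\delta_q=T^{-2q}$, and time $T^{2q+1}$ in stage $q$. By Lemma 4.2 with $\kappa=1/d$, the mean risks converge to the values $b/(a+b)$ as $T\to\infty$. For the first four bounds it therefore suffices to exhibit walks. Small values of $R$ are absorbed by the additive constants.

**Total rise at fixed width.** Start at $(R,R)$, and repeat $(a,a)\to(a-1,a)\to(a-1,a-1)$ until reaching $(2,2)$. The total rise is

$$\sum_{a=3}^R\Big(\frac a{2a-1}-\frac12\Big)=\sum_{a=3}^R\frac1{4a-2}\ge\frac14\log R-C.$$

**Large rises at fixed width.** Put $\rho=(1+\Delta)/(1-\Delta)$, $n_0=2$ and $n_{j+1}=\lfloor\rho n_j\rfloor+1$. Then $n_j\le C_\Delta\rho^j$. Let $m$ be maximal with $n_{2m}\le R$. Start at $(R,n_{2m-1})$ and follow

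$$(n_{2m},n_{2m-1})\to(n_{2m-2},n_{2m-1})\to(n_{2m-2},n_{2m-3})\to\dots\to(n_0,n_1).$$

The limiting risk alternates between values strictly below $(1-\Delta)/2$ and strictly above $(1+\Delta)/2$. This gives $m\ge\log R/(2\log\rho)-C_\Delta$ rises, and $2\log\rho=4\operatorname{artanh}\Delta$.

**Total rise with growing width.** Start at $(3,R-1)$, and repeat $(3,b)\to(2,b)\to(3,b-1)$, stopping at $(2,2)$. The width grows from $3$ to $R$. The total rise is

$$\sum_{b=2}^{R-1}\frac b{(b+2)(b+3)}\ge\log R-C.$$

**Large rises with growing width.** Put $n_0=\lceil8/(1-\Delta)\rceil$, and let $n_{j+1}$ be the least positive integer with

$$\frac{n_j-2}{n_{j+1}}<\frac{n_j-2}{n_j}-\Delta.$$

Then $n_j<n_{j+1}\le n_j/(1-\Delta)+C_\Delta$, so $n_j\le C_\Delta(1-\Delta)^{-j}$. Let $m$ be maximal with $n_m\le R$, and take $d=n_m$. For $j=m-1,\dots,0$, use a positive block to make the move

$$(n_{j+1}-n_j+2,\ n_j-2)\to(2,\ n_j-2).$$

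Widening connects each such move to the next. Each raises the limiting risk by more than $\Delta$. All widths are at most $d\le R$, and $m\ge\log R/(-\log(1-\Delta))-C_\Delta$.

**Power-law schedules.** Let $t(r)=\tau r^\gamma$. Fix $\varepsilon=1/m$ for an integer $m\ge5$, and choose $T$ with $e(\varepsilon,T)\le\varepsilon^2$. Put $\xi=T^{2/\gamma}-1$. For large $\gamma$, let $n$ be maximal with $\varepsilon^2(1-\varepsilon)^n\ge2\xi$. Then

$$n=\frac{\log\gamma}{-\log(1-\varepsilon)}+O_\varepsilon(1).$$

Choose a multiple $d$ of $m^{n+1}$ with $d\xi\ge1$, and define

$$s_q=d(1-\varepsilon)^q,\qquad r_q=d-s_{q+1},\qquad h=\lceil d\xi\rceil\le\varepsilon^2s_n.$$

For $q\in[n]$, let $B_q$ be a positive block of size $s_{q-1}-s_q$, with gap $\delta_q=1/(T\,t(r_q))$. Take $\lambda=2\delta_1$.

For $q<n$ we have $r_q+h\le r_{q+1}$. For every $q\in[n]$ we have $t(r_q+h)/t(r_q)\ge(1+h/d)^\gamma\ge T^2$. Hence this is a staged problem. The checkpoint of width $r_q$ is in stage $q-1$, and that of width $r_q+h$ is in stage $q$.

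Since all blocks are positive, $b=d-r$. Thus $b/(a+b)$ equals $(1-\varepsilon)^2$ at the first of these checkpoints and lies in $[1-\varepsilon-\varepsilon^2,\,1-\varepsilon]$ at the second. Also $s_n\ge m^2$, so Lemma 4.2 applies with $\kappa=\varepsilon$. Each of the $n$ pairs therefore contributes a rise of at least $\varepsilon-4\varepsilon^2$. It follows that

$$\liminf_{\gamma\to\infty}\frac{V(\bar{\mathcal L}_1)}{\log\gamma}\ge\frac{\varepsilon-4\varepsilon^2}{-\log(1-\varepsilon)}.$$

The right side tends to $1$ as $\varepsilon\to0$. ∎

### B.3 Proof of Theorem 4.4

Put $\kappa=\varepsilon/5$, choose $T\ge1/\kappa$ with $e(\kappa,T)\le\kappa$, and set $c_\varepsilon=1/(3\log T)$. Then $R\ge T^{3n}$. Take $\lambda=1$, $\delta_q=T^{-2q}$ and $t_q=T^{2q+1}\le R$. Let $\ell_q'$ be the point of $[2\kappa,1-2\kappa]$ nearest to $\ell_q$.

Start from the state $(R,R)$. To enter stage $q$, lower either $a$ or $b$ one unit at a time, until $b/(a+b)$ first reaches or crosses $\ell_q'$. The removed coordinates form $B_q$.

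We check by induction that $b/(a+b)\in[\kappa,1-\kappa]$ at every stage. One of $a,b$ is unchanged on entering stage $q$, so $s_q\ge\kappa s_{q-1}$. Hence $s_q\ge\kappa^nR\ge\kappa^{-2}$. The last unit step changes the ratio by at most $1/s_q\le\kappa$. The new ratio is thus within $\kappa$ of $\ell_q'$, which completes the induction.

Lemma 4.2 therefore applies at every stage, and $\mathbb E|Z-\mathbb EZ|\le s_q^{-1/2}\le\kappa$. We conclude that

$$\mathbb E|\mathcal L_1-\ell_q|\le\mathbb E|\mathcal L_1-Z|+\mathbb E|Z-\mathbb EZ|+|\mathbb EZ-\ell_q'|+|\ell_q'-\ell_q|\le5\kappa=\varepsilon.\qquad∎$$

### B.4 Proof of Proposition 4.5

The identities (13) hold for every initialization. They give $f^-\le-\dot Y$, and $0\le Y\le R$. Each direction therefore has total rise at most $R$. So does every convex combination of directions, which proves the first claim.

For the converse, take $d=2R$ and $i=2R$. Let $\lambda_i=1$, and let $\lambda_q=1+(-1)^{q+1}/2$ for $q\in[2R-1]$. Use two equally likely families, $\Sigma_1=2e_ie_i^\top$ and $\Sigma_2=2\Sigma-\Sigma_1$. Pretrain for unit time on a diagonal covariance whose entries are $2RT$ at $i$ and $2RT+(-1)^qqT/2$ at $q$. After further time $t$ on $\Sigma$, the row weights satisfy

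$$\log(w_q/w_i)=(-1)^{q+1}(t-qT)/2.$$

Consider the times $t=(m+\frac12)T$ for $m=0,\dots,2R-1$. All these logarithms have absolute value at least $T/4$. Exactly $R-1$ of them are positive when $m$ is even, and exactly $R$ when $m$ is odd.

For $J\subset[d]$ with $|J|=R$, let $M_J$ be the minor of $G_R$ on the rows $J$. The Cauchy–Binet formula gives

$$P_{ii}=\frac{\sum_{J\ni i}M_J^2\prod_{j\in J}w_j}{\sum_JM_J^2\prod_{j\in J}w_j}.$$

Almost surely every $M_J$ is nonzero. As $T\to\infty$, the term given by the $R$ largest weights then dominates. Hence $\mathcal L_1\to0$ for even $m$ and $\mathcal L_1\to1$ for odd $m$, almost surely. For large $T$, this gives $R$ rises of size at least $1-\varepsilon$ with probability at least $1-\varepsilon$. ∎
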